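# A Short Convergence Proof for Federated Edge Learning with Adaptive Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over edge networks often changes the client sampling probabilities from round to round. Gao et al. (2024) stated a convergence bound for this setting with non-convex losses and non-IID data. Like other analyses of its kind, theirs rests on an estimate of the squared distances between local and global models. In this paper, we prove the bound without that estimate. Specifically, one Lipschitz inequality, used once on average and once at a maximum, shows that the whole local update of a device is a gradient step with small relative error. We obtain the bound with a heterogeneity term four times smaller, and for a wider range of learning rates than the original argument needs. The printed learning-rate condition lacks a square. We show that the printed statement holds whenever the learning rate is at most 16 or at most 11 devices are drawn per round, and that it is false without some such restriction.

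## I. Introduction

In federated learning (FL), a server trains a model on data that remain on edge devices [1]. Each round involves only a few devices, and each of them takes several local steps before reporting back. Since channels and energy reserves vary, it is useful to let the selection probabilities vary too. Gao et al. [2] designed an online controller, LROA, for this purpose. Its objective comes from their main convergence result [2, Theorem 1], which measures the cost of an arbitrary sequence of sampling probabilities.

The main difficulty in proving such a result is client drift: local gradients are evaluated away from the global model. The usual treatment first bounds the squared displacement of the local models and then converts that bound back into a statement about gradients. In [2], this takes a Young inequality with a tuned parameter, a recursion over the local steps, a geometric sum, and a numerical estimate of that sum.

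In this paper, we work directly with the largest gradient norm on one local trajectory. This number bounds how much the gradient can change, and the change in turn bounds the number. The resulting lemma has a three-line proof, and the theorem follows from one descent step.

Our contributions are the following:

- We give a short, self-contained proof of the bound in [2, Theorem 1], with no recursion or auxiliary parameter for the local steps.
- We reduce the constant in the heterogeneity term from 8 to 2 and relax the learning-rate condition that the original argument needs. The other constants are unchanged.
- We show that the printed learning-rate condition requires a correction. It suffices for every learning rate up to 16, but a one-dimensional example violates the printed statement.

## II. Related Works

Treating a round of FedAvg as a biased gradient step is well established; see Huo et al. [3] and the overview in [4, Section 3.1]. The descent calculation we use is that of Ajalloeian and Stich [5, Lemma 2], and we write it out in full. The importance-weighted aggregation rule appears in Luo et al. [6], and Fraboni et al. [7] analyze general unbiased sampling schemes through their variances. We claim no novelty for these ingredients.

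The closest analyses differ from ours in how they bound the bias. Karimireddy et al. [8] unroll a recursion for the squared displacement, which is also the route of [2]. Wang et al. [9] apply the Cauchy–Schwarz inequality to the accumulated gradients, split each squared gradient, sum over the local steps, and solve for the total squared displacement. Recent works still pass through squared displacements, for example by induction with power sums in [10, Lemma D.10], or through a separate accumulated-drift estimate in [11, Lemma 6]. The analyses [8]–[11] also cover mini-batch noise, for which squared norms are natural. The theorem considered here has no noise term.

A quicker estimate bounds every local step by a uniform gradient bound $G$, as in [12, Lemma 2]. However, it yields a drift term proportional to $G^2$, which does not vanish for IID data. We apply that estimate with the maximum along the trajectory in place of $G$, and then absorb the maximum. Absorbing a supremum is a classical device from the local theory of ordinary differential equations, and [9] uses absorption for a sum of squares. Related unsquared estimates along gradient trajectories, with geometric growth factors, appear in the meta-learning analysis of Ji et al. [13]. Our contribution is to replace the drift analysis in this FL theorem by that one step.

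## III. System Modeling

### A. FL System

There are $N$ devices. Device $n\in[N]=\{1,\dots,N\}$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$ and a weight $w_n>0$, with $\sum_n w_n=1$. The global objective is

$$
F(\theta)=\sum_{n=1}^N w_nF_n(\theta),\qquad F^*=\inf_\theta F(\theta)>-\infty. \tag{1}
$$

### B. FL with Adaptive Client Sampling

Fix an initial model $\theta^0$, a learning rate $\eta>0$, and positive integers $E,K,T$. In round $t$, the server chooses probabilities $q_n^t>0$ that sum to one. It then draws $n_1,\dots,n_K$ independently from this distribution. The local models are

$$
\theta_n^{t,0}=\theta^t,\qquad \theta_n^{t,s+1}=\theta_n^{t,s}-\eta\nabla F_n(\theta_n^{t,s}),\quad 0\le s<E. \tag{2}
$$

We define them for all devices, although only the selected devices compute them. The server sets

$$
\theta^{t+1}=\theta^t+\frac1K\sum_{k=1}^K\frac{w_{n_k}}{q_{n_k}^t}\bigl(\theta_{n_k}^{t,E}-\theta^t\bigr). \tag{3}
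$$

The text of [2] describes local training as epochs of SGD, but it makes no assumption on mini-batch noise. The iteration it analyzes is (2)–(3); see [2, Appendix B].

The probabilities may depend on the past in any way. We write $\mathbb E_t$ for expectation conditional on everything that precedes the draws of round $t$, including the choice of $q^t$. We also set

$$
S_t=\sum_{n=1}^N\frac{w_n^2}{q_n^t}.
$$

## IV. Convergence Analysis

We use the three assumptions of [2]. Each is required for all $\theta,\theta'\in\mathbb R^d$ and all $n\in[N]$.

**Assumption 1 (Smoothness).** For some $\beta>0$, we have $\|\nabla F_n(\theta)-\nabla F_n(\theta')\|\le\beta\|\theta-\theta'\|$.

**Assumption 2 (Bounded gradients).** For some $G\ge0$, we have $\|\nabla F_n(\theta)\|\le G$.

**Assumption 3 (Bounded dissimilarity).** For some $\gamma\ge1$ and $\kappa\ge0$, we have $\sum_n w_n\|\nabla F_n(\theta)\|^2\le\gamma^2\|\nabla F(\theta)\|^2+\kappa^2$.

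### A. Convergence Result

**Theorem 1 (Convergence under Adaptive Sampling).** *Let Assumptions 1–3 hold, and let*

$$
\eta\le\min\Bigl\{\frac1{\sqrt2E\beta\gamma},\ \frac1{2E\beta}\Bigr\}. \tag{4}
$$

*Then the iteration (2)–(3) satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4(F(\theta^0)-F^*)}{\eta TE}+2\eta^2\beta^2E^2\kappa^2+\frac{2\beta\eta EG^2}{KT}\sum_{t=0}^{T-1}\mathbb E S_t. \tag{5}
$$

*Proof:* See Appendix A. ∎

The bound of [2, Theorem 1] is (5) with the larger middle term $8\eta^2\beta^2E^2\kappa^2$. It treats the probabilities as given, so that $\mathbb ES_t=S_t$. In LROA they are functions of the channel gains, and this form follows by conditioning on the channel process.

### B. The Learning-Rate Condition

The condition printed in [2] is

$$
\eta\le\min\Bigl\{\frac1{32E^2\beta^2\gamma^2},\ \frac1{2\sqrt2E\beta}\Bigr\}. \tag{6}
$$

Its first part is used there to obtain $8\eta^3\beta^2\gamma^2E^3\le\eta E/4$. That inequality is equivalent to

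$$
\eta^2\le\frac1{32E^2\beta^2\gamma^2}, \tag{7}
$$

so a square is missing from (6). Since $\gamma\ge1$, condition (7) implies (4). Thus Theorem 1 contains the whole of [2, Theorem 1] once the square is restored. The same proof also covers the printed condition in the following cases.

**Corollary 1 (The Printed Condition).** *Let Assumptions 1–3 and (6) hold. Then (5), and hence the bound of [2], holds if $\eta\le16$ or $K\le11$. The first alternative is automatic when $\beta\ge1/22$.*

*Proof:* See Appendix B. ∎

For comparison, the experiments of [2] use $\eta\le0.1$ and $K\le6$. We do not prove the printed statement for all parameters, because it is false.

**Theorem 2 (Necessity of a Correction).** *There is a one-dimensional instance with nonnegative losses and uniform sampling that satisfies Assumptions 1–3 and (6), but violates the bound of [2, Theorem 1].*

*Proof:* See Appendix C. ∎

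The instance has $\eta E\beta=1/3$ and $\eta E\beta\gamma=4$. Therefore, the constant $1/\sqrt2$ in (4) cannot be raised to 4.

Our proof also repairs two other points in [2, Appendix B]. First, the second-moment inequality of [2, Lemma 3] omits the squared mean. For $q_n=w_n$ and identical unit vectors, it would give $1\le1/K$. We keep the squared mean in (11) below and use it to complete a square. Second, the final rearrangement there produces the coefficient 32 in the heterogeneity term, although 8 is stated. Theorem 1 shows that the stated coefficient is valid.

## Appendix A: Proof of Theorem 1

Put $h=\eta E\beta$, so that (4) reads $h\le1/2$ and $h^2\gamma^2\le1/2$. Fix a round $t$. The average gradient and the largest gradient norm of device $n$ are

$$
u_n=\frac1E\sum_{s=0}^{E-1}\nabla F_n(\theta_n^{t,s}),\qquad M_n=\max_{0\le s<E}\|\nabla F_n(\theta_n^{t,s})\|.
$$

### A. A Useful Lemma

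**Lemma 1 (Relative Error of a Local Update).** *Under Assumption 1, if $h\le1/2$, then*

$$
\|u_n-\nabla F_n(\theta^t)\|\le\frac h2M_n\le h\|\nabla F_n(\theta^t)\|. \tag{8}
$$

*Proof:* Each local step has length at most $\eta M_n$, so

$$
\|\nabla F_n(\theta_n^{t,s})-\nabla F_n(\theta^t)\|\le\beta s\eta M_n=\frac sE\,hM_n,\qquad 0\le s<E. \tag{9}
$$

Averaging over $s$ gives the first inequality, since the mean of $s/E$ is below $1/2$. Choosing $s$ to attain $M_n$ gives $M_n\le\|\nabla F_n(\theta^t)\|+M_n/2$, which is the second. ∎

### B. Proof of Theorem 1

*Proof:* Let $g=\nabla F(\theta^t)$ and $u=\sum_nw_nu_n$. Convexity of $\|\cdot\|^2$, Lemma 1 and Assumption 3 give

$$
\|u-g\|^2\le h^2\sum_{n=1}^Nw_n\|\nabla F_n(\theta^t)\|^2\le\frac12\|g\|^2+h^2\kappa^2. \tag{10}
$$

By (2) and (3), $\theta^{t+1}=\theta^t-\eta Ev$, where $v$ is the average of the $K$ vectors $(w_{n_k}/q_{n_k}^t)u_{n_k}$. Under $\mathbb E_t$, these vectors are independent and have mean $u$. Each has second moment $\sum_n(w_n^2/q_n^t)\|u_n\|^2\le G^2S_t$ by Assumption 2. Their variances add, so

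$$
\mathbb E_tv=u,\qquad \mathbb E_t\|v\|^2\le\|u\|^2+\frac{G^2S_t}K. \tag{11}
$$

Since $\nabla F$ is $\beta$-Lipschitz, we have $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y$ [14, Lemma 1.2.3]. Hence

$$
\begin{aligned}
\frac2{\eta E}\bigl(\mathbb E_tF(\theta^{t+1})-F(\theta^t)\bigr)
&\le-2\langle g,u\rangle+h\,\mathbb E_t\|v\|^2\\
&\overset{(a)}{\le}-\|g\|^2+\|u-g\|^2+\frac{hG^2S_t}K\\
&\overset{(b)}{\le}-\frac12\|g\|^2+h^2\kappa^2+\frac{hG^2S_t}K,
\end{aligned} \tag{12}
$$

where (a) uses (11), $h\le1$ and $\|u\|^2-2\langle g,u\rangle=\|u-g\|^2-\|g\|^2$, and (b) uses (10).

We may assume that the right side of (5) is finite. Then (12) and $F\ge F^*$ show that $F(\theta^0),\dots,F(\theta^T)$ are integrable. Take expectations in (12), sum over $0\le t<T$, use $F(\theta^T)\ge F^*$, and multiply by $2/T$. This gives (5). ∎

## Appendix B: Proof of Corollary 1

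*Proof:* Condition (6) says that $h\le1/(2\sqrt2)$ and $h^2\gamma^2\le\eta/32$. If $\eta\le16$, then (4) holds and Theorem 1 applies. If $\beta\ge1/22$, then (6) forces $\eta\le22^2/32<16$.

Now let $K\le11$, so that $hK\le4$. The Cauchy–Schwarz inequality gives $S_t\ge(\sum_nw_n)^2/\sum_nq_n^t=1$. By the first inequality of (8) and $M_n\le G$,

$$
\|u-g\|^2\le\frac{h^2G^2}4\le\frac{hG^2S_t}K.
$$

Step (a) of (12) does not involve $\gamma$, so it yields

$$
\frac2{\eta E}\bigl(\mathbb E_tF(\theta^{t+1})-F(\theta^t)\bigr)\le-\|g\|^2+\frac{2hG^2S_t}K.
$$

Taking expectations and averaging over $t$ gives (5) with its first term halved and its second term removed. ∎

## Appendix C: Proof of Theorem 2

*Proof:* For a positive integer $m$, take $N=K=24m$ and $w_n=q_n^t=1/N$. Set

$$
E=2,\qquad T=100,\qquad \theta^0=1,\qquad \eta=512,\qquad \beta=\frac1{3072},
$$

so that $\eta\beta=1/6$. Define

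$$
\phi(x)=\max\{0,\,2-|x-2|\},\qquad f(x)=\beta\int_0^x\phi(y)\,dy.
$$

Then $0\le f\le4\beta$, and $f(x)=\beta x^2/2$ on $[0,2]$. Give $13m$ devices the loss $f$ and the other $11m$ devices the loss $4\beta-f$. The global objective is $f/12$ plus a constant. Assumptions 1–3 therefore hold with $G=2\beta$, $\gamma=12$ and $\kappa=0$. Condition (6) holds because

$$
\frac1{32E^2\beta^2\gamma^2}=\frac{3072^2}{32\cdot4\cdot144}=512,\qquad \eta E\beta=\frac13<\frac1{2\sqrt2}.
$$

Let $\Phi_1$ and $\Phi_2$ be the maps given by two local steps on the two types of device. They are continuous and independent of $m$, with $\Phi_1(1)=(5/6)^2$ and $\Phi_2(1)=(7/6)^2$. If $p_t$ is the fraction of draws of the first type in round $t$, then (3) becomes

$$
\theta^{t+1}=p_t\Phi_1(\theta^t)+(1-p_t)\Phi_2(\theta^t).
$$

As $m\to\infty$, the law of large numbers gives $p_t\to13/24$ in probability. Moreover,

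$$
\frac{13}{24}\cdot\frac{25}{36}+\frac{11}{24}\cdot\frac{49}{36}=1.
$$

By induction, $\theta^t\to1$ in probability for each fixed $t$. Since $F'$ is bounded and continuous,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|F'(\theta^t)|^2\longrightarrow|F'(1)|^2=\frac{\beta^2}{144}.
$$

On the other hand, $F(\theta^0)-F^*=\beta/24$, $\kappa=0$ and $S_t=1$. The bound of [2, Theorem 1] therefore equals

$$
\frac{\beta}{12\eta T}+\frac{8\beta^2}{3K}=\frac{\beta^2}{200}+\frac{8\beta^2}{3K}\longrightarrow\frac{\beta^2}{200}<\frac{\beta^2}{144}.
$$

Thus the bound fails for all sufficiently large $m$. ∎
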